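# Leader Election in Broadcast Time and Exact Majority in Near-Diameter Time with Hub-driven Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study population protocols on arbitrary connected graphs, whose anonymous nodes know nothing about the graph and may have widely different degrees. Our protocols let a node of maximum degree set the pace, while all other nodes follow within one information delay. For leader election, we obtain $O(\mathbf B(G))$ expected steps with polylogarithmically many states, where $\mathbf B(G)$ is the broadcast time. This settles an open problem of Berenbrink et al., with exponentially fewer states than requested. For exact majority on $n$ nodes and $m$ edges, with diameter $D$ and relaxation time $\tau_{\rm rel}$, we obtain $O(\min\{\tau_{\rm rel}\log^2 n,\ m(D+\log n)\log n\})$ steps, again with polylogarithmically many states. The first term removes the degree imbalance from the best known bound. The second is within a factor $\log n$ of the worst-case lower bound for unlimited memory. Both protocols are correct with probability one.

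## 1 Introduction

A population protocol is a system of anonymous agents with little memory that update their states in random pairwise interactions [4]. Its two basic tasks are leader election and exact majority. On the complete graph, both take $\Theta(n\log n)$ expected steps, using $O(\log\log n)$ and $O(\log n)$ states respectively [10, 12]. Recent work considers general interaction graphs, where a node interacts at a rate proportional to its degree.

For leader election, the benchmark is the broadcast time $\mathbf B(G)$. Alistarh, Rybicki and Voitovych [3] attain $O(\mathbf B(G)+n\log n)$ steps with $O(n^4)$ states. They also attain $O(\mathbf B(G)\log n)$ steps with $O(\log^2 n)$ states, by a protocol that must be tuned to the graph. Berenbrink et al. [8] ask for a protocol that needs no knowledge of the graph, uses $\tilde O(n)$ states, and stabilizes in $\tilde O(\mathbf B(G)+\mathbf L(G))$ steps, where $\mathbf L(G)$ is the load balancing time.

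For exact majority, the gap is polynomial. Rybicki, Solnerzik, Stietel and Vacus [16] use $O(\log^2 n)$ states and $O(\frac{\Delta}{\delta}\tau_{\rm rel}\log^2 n)$ steps, where $\Delta$ and $\delta$ are the extreme degrees. Their worst-case lower bound is $\Omega(mD)$, which is tight for unlimited memory. Their two open problems concern the space-time trade-off on general graphs and the dependence on $\Delta/\delta$. Subsequent progress covers bounded-degree trees [17].

The ratio $\Delta/\delta$ is polynomially large in networks with heavy-tailed degrees. In their study of multi-agent bandits on such networks, Wang and Xu [19] use this imbalance as a resource. A hub collects enough samples to make accurate estimates, and the other clients follow it, losing only an information delay. We apply this idea to the estimation of time. A hub has $\Omega(\log n)$ expected interactions during one broadcast, which is enough for a reliable clock, whereas another node may have only $O(1)$.

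This paper addresses the following question: *Can nodes with polylogarithmically many states and no knowledge of the graph elect a leader and compute the majority about as fast, in the worst case, as nodes with unlimited memory?*

### 1.1 Main Contributions

We answer the question affirmatively. Our leader election protocol takes $O(\mathbf B(G))$ expected steps (Theorem 4.1), which solves the problem of [8]. Our majority protocol has no dependence on $\Delta/\delta$ and is worst-case optimal up to a factor $\log n$ (Theorem 5.1). The same construction counts the nodes exactly without an initial leader (Corollary 5.2).

The common tool is a phase clock that needs no graph parameters. For majority, we also use the clock to let every node measure its own degree. The nodes can then compute their distances from a root modulo three, and add their inputs by sending binary digits toward the root.

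Section 2 defines the model, and Section 3 analyzes the clock and the information delay. Sections 4 and 5 treat leader election and majority. Section 6 lists the remaining questions. Full proofs are in the Appendix.

## 2 Problem Formulation

We first fix notation. The graph $G$ is simple and connected, with $n\ge2$ nodes, $m$ edges, degrees $d_v$ and diameter $D$. A *hub* is a node of maximum degree $\Delta$. We write $\log=\log_2$. All implicit constants are absolute, and $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-O(n^{-10})$.

In each step, a uniformly random ordered pair of adjacent nodes interacts and applies a deterministic transition function. We say that the first node receives *heads* and the second receives *tails*. These coins and the schedule are the only randomness. A configuration is *stable* if no further interactions can change any output.

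A protocol is *uniform* if the same transition function, on a countable state set, is used for every graph. As in [8], it *uses $f(n)$ states* if w.h.p. the entire execution stays within a fixed set of $f(n)$ states.

In leader election, all nodes start alike, and exactly one must stably output "leader". In exact majority, the nodes have inputs $\pm1$ with nonzero sum, as in [16], and all must stably output the sign of that sum.

We work in continuous time, where each edge interacts at rate one. Expected step counts are $m$ times expected times. By time $t$ there are at most $2mt$ steps, except with probability $e^{-mt/3}$.

The broadcast time $\mathbf B(G)$ is the expected number of steps for a message from the worst source to reach every node. We put $b=\mathbf B(G)/m$. Let $1/\tau$ be the second smallest eigenvalue of the Laplacian $\mathcal L$. The relaxation time of [16] is then $\tau_{\rm rel}=2m\tau$.

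## 3 Analyses on Interaction Graphs

This section develops the tools shared by both protocols. The proofs are in Appendix B.

### 3.1 Hub as a Clock

**Levels.** Node $v$ counts the number $g_v$ of heads before its first tail. It holds a *level*, initially $2$, which it raises to $2g_v+2$ whenever that is larger. Higher levels spread on contact, so all nodes end at level $\Lambda=2\max_v g_v+2$. This size estimate follows [1, 11].

**Lemma 3.1.** *For integers $x\ge0$, $\mathbf P(\Lambda\ge2x+2)\le n2^{-x}$. Moreover, $\mathbf P(\Lambda<\log n)\le\exp(-\Omega(\sqrt n/\log n))$.*

Fix a large integer constant $K$. At level $\lambda$, write
$$R=K\lambda,\qquad w_k=Rk2^k,\qquad L_k=\frac{w_k}{4\Delta}\qquad(k\ge1).$$
Note that $2\le w_{k+1}/w_k\le4$. The quantities $L_k$ appear only in the analysis.

**Timers.** A *timer of order $k$* reads coins in groups of $k$ and expires at the $R$-th group that is all heads. It needs $O(kR)$ states. If its coins arrive at rate $d$, we call it *accurate* when its running time lies in $[w_k/(4d),4w_k/d]$. Accuracy is a property of the coin stream, so it is defined even for a timer that is discarded early.

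**Stages.** For each level, a protocol specifies a finite list of *stages*. Each node holds a pair (level, stage), and the lexicographically larger pair spreads on contact. In a *timed stage of order $k$*, every node starts a timer of order $k$ on entry and advances when it expires. Appendix A fixes the order of operations. Let $\sigma_s$ be the first time a node of level $\Lambda$ reaches stage $s$.

**Lemma 3.2.**

(a) *A timer started at a stopping time is accurate with conditional probability at least $1-4e^{-R/6}$.*

(b) *If the timers of a stage $s$ of order $k$ are accurate, then $\sigma_{s+1}\ge\sigma_s+L_k$, and a hub spends at most $16L_k$ time in stage $s$.*

Thus the hub sets the pace without having to be identified.

### 3.2 Information Delay

Let $t_0$ be the first time at which every node has received a tail and has level $\Lambda$. No level changes after $t_0$.

**Lemma 3.3.**

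(a) *$(\ln n)/\Delta\le b\le n$.*

(b) *In a time window of length $t$, every node receives a tail with probability at least $1-4b/t$.*

(c) *$\mathbf P(t_0>10bi)\le2^{1-i}$ for integers $i\ge1$. In particular, $\mathbf E t_0=O(b)$.*

We also need two ways of moving values. A *descending walk* toward $z$ crosses an interacting edge whenever this brings it closer to $z$. An *averaging step* replaces integers $x_u,x_v$ by their average, rounded up at the node with heads and down at the other.

**Lemma 3.4.** *Let $R=K\ell$ with $\ell\ge\log n$. Let $t$ be zero or the time of the $r$-th interaction, for a fixed $r$. Outside an event of probability $4n^2e^{-R/4}$, the following hold.*

(a) *For all $v,z$, the descending walk started from $v$ at time $t$ reaches $z$ by time $t+2D+R$.*

(b) *A message from any node at time $t$ reaches all nodes by time $t+\tau R$.*

(c) *Suppose the nodes hold integers in $[-4R,4R]$ at time $t$, and these evolve by one averaging step per interaction during $(t,t+\tau R]$. Then they all end within $R$ of their mean.*

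**Comparison to existing clocks.** Clocks driven by runs of heads at high-degree nodes were introduced in [3]. As noted in [8], the clocks of [2, 3, 16] all require graph parameters. Ours tries increasing orders. Lemma 3.3(a) shows that its shortest stages take only $O(b)$ time.

## 4 Leader Election

### 4.1 Algorithm

In the protocol HUB-LE, every node starts as a *candidate* and outputs "leader" until it withdraws. Withdrawal is permanent, even across levels.

**Trials.** A trial of order $k$ consists of two timed stages of order $k$. The first is idle. In the second, each candidate counts its heads until its next tail. The completed count, capped at $\lambda+1$, is its *ticket*. All nodes spread the largest ticket heard in this stage. A candidate with a completed ticket withdraws if it knows of a larger one.

**Order of trials.** For each $k\le10\lambda$, there is a *short block* of $16$ trials and a *long block* of $R$ trials, all of order $k$. Blocks are listed in increasing order of (number of stages)${}\times w_k$. The short blocks give the expected bound, and the long blocks give the high-probability bound.

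**Fallback.** The last stage is untimed and runs the protocol of [6]. Each candidate creates a black token on entry. Interacting nodes swap tokens. When two black tokens meet, one turns white. A candidate holding a white token destroys it and withdraws.

### 4.2 Stabilization Analyses

**Theorem 4.1.** *HUB-LE is uniform and solves leader election with probability one on every connected graph. It uses $O(\log^8n)$ states. It stabilizes in $O(\mathbf B(G))$ steps in expectation and $O(\mathbf B(G)\log n)$ steps w.h.p.*

*Proof Sketch.* Once $L_k\ge400b$, a trial leaves one candidate with probability at least $1/8$. A short block then fails with probability at most $1/8$, while the next one is at most four times as long. The expected time is therefore a convergent geometric series. The full proof is in Appendix C.2. ∎

**Remark 1 (Optimality).** For every growth rate between $n\log n$ and $n^3$, there are graphs with that broadcast time on which every protocol needs $\Omega(\mathbf B(G))$ expected steps [3].

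**Comparison with existing work.** Geometric tickets appear in [1], and mixing restart lengths goes back to [15]. Relative to the space-efficient protocol of [3], Theorem 4.1 saves a factor $\log n$ in expected time and needs no knowledge of $G$, at the price of a higher power of $\log n$ in the state count. Relative to the target in [8], it removes $\mathbf L(G)$ and reduces $\tilde O(n)$ states to polylogarithmically many.

## 5 Exact Majority

### 5.1 Algorithm

The protocol HUB-MAJ runs alongside HUB-LE, with the same level and a separate list of stages. Current candidates of HUB-LE are called *roots*. Every node remembers its input.

For $k=1,\dots,10\lambda$, the list contains an averaging attempt, a check, a carry attempt, and another check. Both attempts consist of timed stages of order $k$ and start with fresh variables. During an attempt, a node may remove value from circulation, which we call a *deposit*. At the end it makes a *report*, a subset of $\{+,-\}$. Only signs of deposits are stored.

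**Averaging attempt.** There are $R$ stages. Each node starts with $x_v$ equal to its input, and every interaction is an averaging step. On leaving a stage, a node clips $x_v$ to $[-2R,2R]$, deposits the excess, and doubles what remains. On leaving the last stage, it deposits everything instead. It reports the set of signs of its nonzero deposits.

**Carry attempt.** This attempt has three parts. All auxiliary timer orders are capped at $11\lambda$.

1. *Degree measurement (three stages).* In the first stage, each root marks the first node it meets. In the second, every node $v$ runs timers of orders $1,2,\dots$ in succession and records the order $k_v$ running when it leaves. Each root also does this using only its interactions with marked nodes, obtaining $k_*$. In the third stage, the largest $k_*$ is spread, with default value $1$. Node $v$ then selects the least $i_v$ with
$$w_{i_v}\ge2^{15}R\,w_{k_v}/w_{k_*}.\tag{5.1}$$

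2. *Layering ($2^{32}R$ stages).* Each node has a label modulo $3$, initially $0$. A *parent* of $v$ is a neighbor whose label is one less than that of $v$. Roots never change their labels. Every other node runs a timer of order $i_v$, which continues across these stages and restarts whenever the node meets a parent. On expiry, the node increments its label and restarts the timer. Labels are frozen after this part.

3. *Addition ($\lambda+1$ stages).* Each node holds $y_v\in\{0,\pm1,\pm2\}$, initially its input. When a node $u$ with $|y_u|=1$ meets a parent $v$, they set
$$(y_u,y_v)\leftarrow\begin{cases}(y_u+y_v,\,0)&\text{if }|y_v|=1,\\ (y_v,\,y_u)&\text{otherwise.}\end{cases}$$
On leaving a stage, a node deposits a value $\pm1$ and halves a value $\pm2$. On leaving the last stage, it deposits everything instead. It reports the sign of its last nonzero deposit, if there is one.

**Check.** This stage is untimed. Interacting nodes replace their reports by the union and advance if it is $\{+,-\}$. A node holding a single sign outputs that sign.

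**Fallback.** The last stage is untimed and runs the four-state protocol of [7]. Each node enters with a strong token of its input sign. Tokens are swapped, opposite strong tokens become weak on meeting, and a strong token gives its sign to a weak one. A node outputs the sign of its token. In all cases not specified here or in the check, a node outputs its input.

### 5.2 Stabilization Analyses

**Theorem 5.1.** *HUB-MAJ is uniform and solves exact majority with probability one on every connected graph. It uses $(\log n)^{O(1)}$ states. In expectation and w.h.p., it stabilizes in*
$$O\big(\min\{\tau_{\rm rel}\log^2n,\ m(D+\log n)\log n\}\big)\ \text{steps.}$$

*Proof Sketch.* Attempts conserve the sum of the inputs, so a check cannot settle on the wrong sign. Averaging succeeds once stages last $3\tau R$. Once they last $3(2D+R)$, the ratio in (5.1) estimates $d_v$ within a constant factor. Each node can then wait long enough to meet all its neighbors, and the labels converge to distances modulo three. Every addition stage delivers one signed binary digit to the root. The full proof is in Appendix C.3. ∎

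**Remark 2 (Optimality).** For all $\log n\le D\le n$ and $n\le m\le n^2$, some graph with $\Theta(m)$ edges and diameter $\Theta(D)$ requires $\Omega(mD)$ steps, even with unlimited memory [16, Theorem 2]. Hence memory beyond polylogarithmically many states improves the worst-case time by at most a factor $O(\log n)$. By [16, Theorem 1], the same holds on every regular graph of bounded degree.

**Corollary 5.2.** *There is a uniform protocol without an initial leader in which all nodes stably output $n$ with probability one. It uses $\tilde O(n)$ states and $O(m(D+\log n)\log n)$ steps, in expectation and w.h.p.*

**Comparison with existing work.** The table compares the majority bounds, omitting logarithmic factors. Its last row describes sparse heavy-tailed networks.

| Graph | Bound of [16] | Theorem 5.1 |
|---|---|---|
| Cycle | $n^3$ | $n^2$ |
| Two-dimensional torus | $n^2$ | $n^{3/2}$ |
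| Lollipop | $n^5$ | $n^3$ |
| $m=O(n)$, $D=O(\log n)$, $\Delta=n^{1/\alpha}$ | at least $n^{1+1/\alpha}$ | $n$ |

The protocol of [16] uses fewer states but needs graph parameters. On trees, [17] pushes tokens toward a root in $O(n^2\log n)$ steps with $2^{O(\Delta^2)}$ states. There, equal tokens block one another, whereas ours combine into a carry. The counting protocol of [8] is faster than ours on dense expanders, but it needs a leader and has worst-case bound $O(n^4\log^2n)$, against our $O(n^3\log n)$.

Alternating averaging with multiplication is used on cliques in [9], and our rounding analysis follows the martingale method of [18]. The layering rule adapts local synchronizers [5, 13] to nodes that cannot distinguish their neighbors.

## 6 Conclusion and Future Work

With a hub-driven clock, polylogarithmically many states suffice for worst-case optimal leader election, and for exact majority within a factor $\log n$ of the worst-case optimum. No knowledge of the graph is needed.

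We have not optimized the constants or the powers of $\log n$, and the least sufficient number of states remains open. It is also open whether majority is possible in $\tilde O(\mathbf B(G))$ steps with polylogarithmically many states on every graph. On dense graphs with bottlenecks, both terms of Theorem 5.1 can be polynomially larger than $\mathbf B(G)$.

## A Pseudo Code

**Algorithm 1: One interaction.**

1. The node with the smaller pair (level, stage) catches up. If its level rises, it first restarts at stage $1$ of the new level. It performs, in order, the entry and exit actions of the stages through which it passes.
2. The two nodes apply the rule of their common stage.
3. Each node feeds its coin to its timers and handles any expiry.
4. Each node updates $g_v$. If its level rises as a result, it restarts at stage $1$.

A timer or ticket started during an interaction reads only later coins. Line 1 does not depend on the coin.

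## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

The first claim is a union bound. For the second, let $j=\lceil\frac12\log n\rceil$ and condition on the schedule without its coins. Each node shares its first $j$ interactions with at most $j$ other nodes. We can therefore choose at least $n/(j+1)$ nodes whose first $j$ interactions are pairwise disjoint. Each of them independently has $g_v\ge j$ with probability $2^{-j}$. The probability that none does is at most $\exp(-n2^{-j}/(j+1))$. ∎

### B.2 Proof of Lemma 3.2

(a) Each group succeeds independently with probability $2^{-k}$. By Chernoff bounds, the timer reads between $w_k/2$ and $2w_k$ coins, except with probability $e^{-R/6}+e^{-R/4}$. At least $w_k/2$ coins arrive in time $w_k/(4d)$ with probability at most $e^{-w_k/12}$. Fewer than $2w_k$ arrive in time $4w_k/d$ with probability at most $e^{-w_k/2}$. The claim follows from $w_k\ge2R$.

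(b) The first node to reach stage $s+1$ does so through its own timer. That timer started no earlier than $\sigma_s$ and ran for at least $w_k/(4\Delta)=L_k$. A hub's timer runs for at most $4w_k/\Delta=16L_k$. ∎

### B.3 Proof of Lemma 3.3

(a) With $i<n$ informed nodes, another is informed at a rate between $1$ and $i\Delta$. Sum the expected waiting times.

(b) We use Finner's inequality [14] in the following form. If the edges carry independent random variables and each event $A_v$ depends only on the edges at $v$, then $\mathbf P(\bigcap_v A_v)^2\le\prod_v\mathbf P(A_v)$.

Assume $t\ge4b$, and let $A_v$ be the event that $v$ interacts by time $t/2$. A completed broadcast implies every $A_v$, so Markov's inequality gives
$$\prod_v(1-e^{-d_vt/2})\ge(1-2b/t)^2\ge1-4b/t.$$
Tails arrive at the nodes as independent Poisson processes of rates $d_v/2$. The left side is therefore the required probability.

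(c) A window of length $8b$ gives every node a tail with probability at least $1/2$. A window of length $2b$ completes a given broadcast with probability at least $1/2$. Use $i$ windows of the first kind, and then $i$ of the second kind to spread $\Lambda$. ∎

### B.4 Proof of Lemma 3.4

(a) A descending walk makes at most $D$ moves, each at rate at least one. The exponential moment at $1/2$ bounds its failure probability by $2^De^{-D-R/2}\le e^{-R/2}$. There are at most $n^2$ walks.

(b) Let $\{u_1,v_1\},\dots,\{u_q,v_q\}$ be the edges that interact in $(t,t+\tau R]$, with endpoints named independently of the coins. Let $A_i$ be the symmetric matrix that averages coordinates $u_i$ and $v_i$ exactly. Put $M=A_q\cdots A_1$, and let $J$ have all entries $1/n$.

Under exact averaging, the squared norm of a vector $y$ with sum zero has drift $-\frac12y^{\top}\mathcal Ly\le-\|y\|^2/(2\tau)$. Hence $\mathbf E\|M-J\|_F^2\le ne^{-R/2}$. Except with probability $ne^{-R/4}$, we obtain
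$$\|M-J\|_F\le e^{-R/8}<1/n.\tag{B.1}$$
All entries of $M$ are then positive, so every ordered pair of nodes is joined by a time-respecting path.

(c) Condition on the schedule without its coins. Let $\varepsilon_i\in\{0,\pm\frac12\}$ be the rounding error at $u_i$ in the $i$-th interaction, or zero if no averaging takes place. Whether the nodes average, and which values they hold, is determined before the coin is used. Thus the $\varepsilon_i$ are martingale differences.

Under the hypothesis of (c), with initial vector $x$, the final value at $v$ is
$$(Mx)_v+\sum_{i=1}^q\varepsilon_i\big(p_i(u_i)-p_i(v_i)\big),\qquad p_i=A_{i+1}\cdots A_qe_v.$$
Since $p_{i-1}=A_ip_i$, we have $(p_i(u_i)-p_i(v_i))^2=2(\|p_i\|^2-\|p_{i-1}\|^2)$. These squares sum to at most $2$. By Azuma's inequality, the error sum exceeds $R-1$ in absolute value with probability at most $2e^{-(R-1)^2}$.

By (B.1), $(Mx)_v$ is within $4R\sqrt n\,e^{-R/8}\le1$ of the mean. A union bound over all these events finishes the proof. ∎

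## C Proofs of Theorems

### C.1 Typical and Exceptional Executions

Let $\ell_0=\max\{\lceil\log n\rceil,C\}$, where the constant $C$ is large in terms of $K$. For $\ell\ge\ell_0$ and $R=K\ell$, define $\mathcal E_\ell$ as follows. It requires $t_0\le10bR$, and it requires these properties at $t=0$ and at every interaction time $t\le8^\ell$:

- Every level-$\ell$ timer of order at most $11\ell$ started at $t$ is accurate, whether it reads all coins of a node or only its coins on one edge.
- Every edge interacts during $(t,t+R]$.
- The conclusions of Lemma 3.4 hold.

Since $n\le2^\ell$, there are at most $2^{6\ell}$ interactions by time $8^\ell$, except with probability $\exp(-2^{5\ell}/3)$. Apply Lemmas 3.2(a) and 3.4 at each of the first $2^{6\ell}$ interactions, and apply Lemma 3.3(c). For large $K$, a union bound gives
$$\mathbf P(\mathcal E_\ell^c)\le2^{-100\ell}.$$
Whenever we use $\mathcal E_\ell$, the times involved are $O(R(n+R))$, and so are less than $8^\ell$.

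**Lemma C.1.** *For either protocol, let $T$ be the time at which a correct stable configuration is reached. Then $T<\infty$ almost surely. Suppose that events $\mathcal A_\ell\subseteq\{\Lambda=\ell\}$ satisfy $\mathbf P(\{\Lambda=\ell\}\setminus\mathcal A_\ell)\le2^{-50\ell}$ for all $\ell\ge\ell_0$. Then their union $\mathcal A$ holds w.h.p., and $\mathbf E[T\mathbf 1_{\mathcal A^c}]=O(b)$.*

*Proof.* We first prove two facts that hold for every schedule.

*Some candidate always remains.* In a finite execution, consider the largest pair (level, stage) in which a candidate withdrew. If it belongs to a trial, the holder of its largest completed ticket did not withdraw there. If it is a fallback, fewer white tokens than black tokens were created, so some entering candidate did not withdraw there. In both cases, that node is still a candidate. Consequently, a reachable configuration with one candidate is stable for HUB-LE.

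*If all nodes finish an attempt at level $\Lambda$, some report contains the majority sign.* Give values in the $j$-th averaging or addition stage the weight $2^{1-j}$ or $2^{j-1}$, respectively. A node that has not yet loaded its value counts with its input. Interactions take place within a common stage, so the weighted total of values and deposits always equals the sum of the inputs. At the end, only deposits remain. This proves the claim for averaging. In a carry attempt, a node's weighted deposits are signed, strictly increasing powers of two. Their sum has the sign of the last one, which proves the claim in that case too.

*A crude time bound.* Start from any reachable configuration after $t_0$, with $\Lambda=\ell$. A hub spends $O(2^{11\ell})$ expected time in all timed stages together. Each of the $O(\ell)$ checks is resolved within $n+2$ successive broadcasts, which take $O(n^2)$ expected time. That is, either the hub leaves the check, or all nodes hold only the majority sign and the configuration is stable.

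In the fallback, the positions of two tokens form an irreducible chain on fewer than $n^2$ states, with symmetric rates in $\{0,1\}$. By the commute-time identity, two given tokens meet in expected time at most $n^4$. The same bound holds for a token to reach a given node. Each fallback finishes after $O(n)$ such events.

The expected remaining time is therefore at most $Q_\ell=O(2^{11\ell}+n^5)$. As this holds from every later configuration, the remaining time has second moment $O(Q_\ell^2)$. Since $\Lambda$ is determined at $t_0$, the Cauchy–Schwarz inequality gives
$$\mathbf E[T\mathbf 1_{\mathcal A^c}]\le\mathbf Et_0+O(n^{11})\,\mathbf P(\Lambda<\ell_0)+\sum_{\ell\ge\ell_0}O(Q_\ell)2^{-25\ell}=O(b+1/n)=O(b).$$
Here we used Lemmas 3.1 and 3.3. The bound on $\mathbf P(\mathcal A^c)$ follows by summation. ∎

### C.2 Proof of Theorem 4.1

The level, $g_v$, the ticket and the largest ticket heard each take $O(\Lambda)$ values. The stage and the timer each take $O(\Lambda^2)$ values. Lemma 3.1 now gives the state bound.

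**Lemma C.2.** *Consider a trial with stages $s,s+1$ and order $k$. Condition on any history up to $\sigma_s\ge t_0$, with $\Lambda\ge\ell_0$ and $L:=L_k\ge400b$. With probability at least $1/8$, only one candidate remains at time $\sigma_{s+2}$.*

*Proof.* Let $U$ be the set of candidates at time $\sigma_{s+1}$. Choose $j\ge1$ with $\mu:=|U|2^{-j}\in(\frac14,\frac12]$, so that $j\le\Lambda+1$. For $v\in U$, let $A_v$ be the event that its first $j$ coins after reaching stage $s+1$ are all heads. Given the history at $\sigma_{s+1}$, we have $\mathbf P(A_v)=2^{-j}$.

For $u\ne v$, multiply a factor $2\cdot\mathbf 1\{\text{heads}\}$ for each coin counted by $A_u$ or $A_v$. Whether a coin is counted is known before it is revealed. An interaction counted by one node contributes a factor of conditional mean one. An interaction counted by both contributes zero. The product is thus a nonnegative supermartingale, and $\mathbf P(A_u\cap A_v)\le4^{-j}$. Hence exactly one $A_v$ occurs with probability at least $\mu-\mu^2\ge3/16$.

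We require three further events.

1. All timers of the two stages are accurate. This fails with probability at most $8ne^{-R/6}\le1/100$.
2. A broadcast from the first node to reach stage $s$ finishes by $\sigma_s+L$. This fails with probability at most $b/L$.
3. Take three consecutive windows of length $L/3$ after $\sigma_{s+1}$. The first spreads stage $s+1$, the second gives every node a tail, and the third completes a broadcast from a holder of the largest ticket. By Markov's inequality and Lemma 3.3(b), this fails with probability at most $(3+12+3)b/L$.

On these events, all nodes are in the idle stage just before $\sigma_{s+1}$, and nobody leaves stage $s+1$ during the three windows. So exactly the members of $U$ draw tickets. If exactly one $A_v$ occurs, the largest ticket is unique, and all other candidates withdraw. The success probability is at least $\frac3{16}-\frac1{100}-\frac{19}{400}>\frac18$. ∎

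**Time to pass a block.** Fix $\ell\ge\ell_0$ and consider $\mathcal E_\ell\cap\{\Lambda=\ell\}$. Define the *cost* of a block as its number of stages times $L_k$. Costs at least double within each kind of block. The blocks up to one of cost $c$ therefore have total cost at most $4c$. By Lemma 3.2(b), a hub passes that block by time $t_0+64c$. Conversely, if a block of order $k\ge2$ has begun by $t_0$, then the block of the same kind and order $k-1$ has cost at most $t_0$.

Let $k_1$ be the least $k$ such that $L_k\ge400b$ and the short block of order $k$ has not begun by $t_0$. Define $k_2$ likewise for long blocks. Orders above $10\ell$ count as not begun. Both indices are determined at $t_0$. By minimality and $L_{k+1}\le4L_k$,
$$L_{k_1}=O(t_0+b+R/\Delta),\qquad L_{k_2}=O(t_0/R+b+R/\Delta)=O(b+R/\Delta).$$
Both are $O(nR)$, so $k_1,k_2\le3\ell$ and these blocks exist.

**High-probability bound.** By Lemma C.2, the long block of order $k_2$ fails with probability at most $(7/8)^R\le2^{-100\ell}$. Let $\mathcal A_\ell$ be the event that $\Lambda=\ell$, that $\mathcal E_\ell$ holds, and that this block succeeds. Lemma C.1 applies to these events. On $\mathcal A_\ell$,
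$$T=O\big(R(b+R/\Delta)\big).\tag{C.1}$$
W.h.p. $R=O(\log n)$, and then $R/\Delta=O(b)$ by Lemma 3.3(a). Thus $T=O(b\log n)$.

**Expected bound.** Let $X$ count the consecutive short blocks, starting from order $k_1$, that end with more than one candidate. Since $(7/8)^{16}<1/8$, Lemma C.2 gives $\mathbf P(X\ge i)\le8^{-i}$ conditionally on the history at $t_0$. The conditional mean of $4^X$ is therefore at most $2$. On $\mathcal A_\ell$,
$$T=O\big((t_0+b+R/\Delta)\,4^X\big).$$
If $k_1+X\le10\ell$, this follows from the cost of the successful block. Otherwise $4^X\ge4^{7\ell}\ge R$, and it follows from (C.1). Taking expectations and applying Lemma C.1 gives $\mathbf ET=O(b+(\log n)/\Delta)=O(b)$. ∎

### C.3 Proof of Theorem 5.1

A node stores a constant number of variables, each with $\Lambda^{O(1)}$ values. This gives the state bound.

Work on the event $\mathcal A_\ell$ from Section C.2, and put
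$$\theta=\min\{\tau R,\ 2D+R\}.$$
By $\mathcal E_\ell$, every window of length $\theta$ carries messages between all pairs of nodes. For a window starting between interactions, apply the property at the preceding interaction.

Lemma 3.4 also implies $b\le2\theta$. Moreover, $R/\Delta\le2\theta$ because $\tau\ge1/(2\Delta)$. Let $t_1$ be the later of $t_0$ and the time when HUB-LE stabilizes. By (C.1), $t_1=O(R\theta)$. From then on there is one root $z$.

**Lemma C.3.** *Consider an attempt that begins after $t_1$ and has $L:=L_k\ge3\theta$, with $L=O(\theta)$. Suppose it is an averaging attempt and $\theta=\tau R$, or a carry attempt and $\theta=2D+R$. Then no report contains the minority sign.*

*Proof.* For each stage $s$ of the attempt, all nodes enter by time $\sigma_s+\theta$. Lemma 3.2(b) gives
$$\sigma_s+L\le\sigma_{s+1}\le\sigma_s+\theta+16L.$$
So all nodes are in stage $s$ together for at least $2\theta$ time. Each node spends between $L/2$ and $17L$ time there.

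*Averaging.* Assume that the sum $S$ of the inputs is positive. The other case is symmetric. Let $\bar x_j$ be the mean in stage $j$. Averaging never enlarges the range of values, so by Lemma 3.4(c), every node leaves stage $j$ with a value within $R$ of $\bar x_j$.

While $0<\bar x_j\le R$, no value is clipped and the mean doubles. Since $\bar x_1=S/n$ and $2^{R-1}/n>R$, some stage has $\bar x_j>R$. All nodes leave the first such stage with positive values. Averaging, clipping and doubling preserve positivity, so no deposit is negative.

*Degree measurement.* Every edge interacts within time $R\le\theta$, so $z$ marks exactly one neighbor. Its measurement of $k_*$ thus reads coins at rate one.

Consider any measurement at rate $d$ that lasts time $a\in[L/2,17L]$ and ends during order $h$. Accuracy gives $a\le\sum_{i\le h}4w_i/d\le8w_h/d$. If $h\ge2$, it also gives $w_h\le4w_{h-1}\le16da$. If $h=1$, then $w_h=2R\le L$. In either case,
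$$dL/16\le w_h\le272\,dL.$$
The upper bound is at most $68w_k$, so $h\le k+6$ and the cap is not reached.

It follows that $2^{-13}d_v\le w_{k_v}/w_{k_*}\le2^{13}d_v$. Every node learns $k_*$ in the third stage, and (5.1) gives $4Rd_v\le w_{i_v}\le2^{30}Rd_v$. This order is also below the cap. Every uninterrupted layering timer therefore runs for between $R$ and $2^{32}R$ time.

*Layering.* Let $r_v$ be the number of increments made by $v$, taken to be zero before it enters this part. We claim that $|r_u-r_v|\le1$ on every edge at all times. Before an increment, $v$ has spent at least $R$ time at its current count without meeting a parent. It met every neighbor $u$ during that time. By induction, $r_u\ge r_v$ at that meeting, and hence afterwards. The increment therefore preserves the claim. Since $r_z=0$, we get $r_v\le\operatorname{dist}(v,z)$.

Suppose that all nodes have entered, and that $r_v\ge\min\{\operatorname{dist}(v,z),i\}$ for all $v$. Take a node with $r_v=i<\operatorname{dist}(v,z)$. Its neighbors have counts $i$ or $i+1$, so it has no parent. It increments within $2^{32}R$ time.

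By induction on $i$, all counts equal the distances within time $\theta+2^{32}RD\le2^{32}RL$ of the start of layering. No node has left this part by then. The parents of a node are now exactly its neighbors closer to $z$.

*Addition.* Within a stage, no new value $\pm1$ is created. Each such value follows the descending walk toward $z$ until it combines with another. By Lemma 3.4(a), only $z$ can hold a value $\pm1$ when the stage ends.

The number of values $\pm2$ created in stage $j$ is at most $n/2^j$, so none is created in stage $\ell+1$. Thus only $z$ makes deposits. Its report is a single sign, which is the majority sign by the conservation argument in Lemma C.1. ∎

**Time spent in checks.** Suppose a hub is in a check at time $t\ge t_1$. All nodes have reached this check by $t+\theta$. If none has left by $t+2\theta$, then all hold the union of the reports. This union contains the majority sign and is not $\{+,-\}$, so the configuration is correct and stable. Otherwise, the hub leaves by $t+3\theta$.

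**Total time.** Let $k'$ be the least order such that $L_{k'}\ge3\theta$ and no attempt of order $k'$ has begun by $t_1$. Every attempt has at least $R$ stages. So if $k'\ge3$, then either $L_{k'-1}<3\theta$ or $RL_{k'-2}\le t_1$. Therefore
$$L_{k'}=O(\theta+t_1/R+R/\Delta)=O(\theta),$$
and in particular $k'\le3\ell$.

By Lemma C.3, one of the two attempts of order $k'$, if reached, is followed by a check that no node leaves. Summing the hub's time in all stages up to that check gives
$$T\le t_1+\sum_{k\le k'}O(RL_k+\theta)=O(R\theta).$$
Hence $T=O(\min\{\tau\Lambda^2,\ \Lambda(D+\Lambda)\})$ on $\mathcal A$.

By Lemma 3.1, $\Lambda=O(\log n)$ w.h.p. and $\mathbf E\Lambda^2=O(\log^2n)$. By Lemma C.1, the event $\mathcal A^c$ adds $O(b)$ to the expectation. This term is absorbed because $b\le2\theta$ at $\ell=\ell_0$. Converting time to steps proves the theorem. ∎

### C.4 Proof of Corollary 5.2

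Give every node input $+1$ and use only carry attempts. Each node stores the weighted sum of its deposits, and a flag recording whether it made one. By conservation, this sum is an integer between $0$ and $n$.

In a check, the nodes spread and output the largest sum. A flagged node that is not currently a candidate advances. In the fallback, each node enters with a token of value one. Tokens are swapped and merge by addition on meeting, and a node outputs the value of the last token it held. Each node stores only one integer of size up to $n$ at a time, so the protocol uses $\tilde O(n)$ states.

Suppose that, after $t_1$, all nodes have interacted in a check and none has left. Then only the leader is flagged, and its sum is $n$. Once this value has spread, the configuration is correct and stable. Checks therefore resolve within the same time bounds as before.

The fallback needs $n-1$ mergers, followed by a visit of the last token to every node. Lemma C.1 thus still applies, after adding the crude time bound for HUB-LE. Finally, the proof of Lemma C.3 shows that only the leader makes deposits once $L_k\ge3(2D+R)$. The argument of Section C.3 with $\theta=2D+R$ gives the stated time. ∎
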